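# FedAdamom Revisited: A Short Convergence Proof and the Corrections It Needs

Claude

*Autonomous unpublished manuscript*

## A. Problem Details

### A.1. Scope

The convergence theorem of Hou et al. [1, Theorem 6] is false as printed, so it cannot be proved at full strength. Section B shows that FedAdamom can stay away from stationarity for every choice of learning rates. It also shows that the printed noise term is too small even when the momentum coefficients are fixed in advance.

Section C, which is independent of Section B, gives a short proof of a corrected theorem. It covers two situations:

- **Any deterministic momentum schedule.** This includes the setting in which the calculations of [1] are carried out. The rate is $\mathcal O(1/\sqrt T)$, and the noise term is sharp up to an absolute constant.
- **Any adaptive rule, including FedAdamom's.** The same bound holds with a non-vanishing noise term, which cannot be removed.

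### A.2. Algorithm and Assumptions

The objective is $f=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, where $n\ge2$, and $x_0$ is fixed. Products, squares and inequalities of vectors are taken coordinatewise.

In round $t$, the server draws a uniform $s$-element set $\mathcal S_t$ of clients, independently of the past. Each selected client starts from $x^i_{t,0}=x_t$ and takes $K$ steps $x^i_{t,k+1}=x^i_{t,k}-\eta_lg^i_{t,k}$. With $\Delta_t=\frac1s\sum_{i\in\mathcal S_t}(x^i_{t,K}-x_t)$ and $m_{-1}=0$, the server sets

$$m_t=\beta_tm_{t-1}+(1-\beta_t)\Delta_t,\qquad x_{t+1}=x_t+\eta m_t.\tag{1}$$

The vector $\beta_t\in[0,\beta]^d$ may depend on rounds $0,\dots,t$, and $\beta<1$ is a constant. FedAdamom uses

$$v_t=qv_{t-1}+(1-q)\Delta_t^2,\qquad \beta_t=\operatorname{clip}_{[0,1-\epsilon]}(1-v_t/\bar v_t),\tag{2}$$

where $v_{-1}=0$ and $\bar v_t$ is the mean of the coordinates of $v_t$. We take $\beta_t=0$ if $\bar v_t=0$.

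All references to [1] are to its supplementary material, where $\beta_t,\beta,q$ are called $\beta_{1,t},\beta_{1,max},\beta_2$. The update (1) and the relation $1-\beta_t=v_t/\bar v_t$ appear there. For the moving average and the clipping we follow Adai [2]. Only Proposition 1 depends on these two conventions.

The argument in [1] uses the following standard assumptions, which we adopt throughout.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Given the past, $g^i_{t,k}$ has mean $\nabla F_i(x^i_{t,k})$ and variance at most $\sigma_l^2$. Given the history $\mathcal F_t$ before round $t$, the clients' runs are independent of each other and of $\mathcal S_t$.

**Assumption 3.** $\frac1n\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

**Notation.** Put $\Theta_0=\mathbb E[f(x_0)-f(x_T)]$ and

$$\kappa=\frac1{1-\beta},\quad \alpha=LK\eta_l,\quad \tau=\eta\alpha,\quad \sigma^2=\frac{\sigma_l^2}K+\sigma_g^2,\quad V=\frac{\sigma_l^2}{sK}+\frac{n-s}{n-1}\frac{\sigma_g^2}s .$$

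Let $p_t=\nabla f(x_t)$, $g_t=-\Delta_t/(K\eta_l)$ and $u_t=-m_t/(K\eta_l)$. Then (1) becomes

$$u_t=\beta_tu_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\frac\tau Lu_t,\qquad u_{-1}=0.\tag{3}$$

Our conditions on the learning rates and the horizon are

$$\kappa\tau\le\tfrac1{16},\qquad \kappa\alpha^2\le\tfrac1{64},\qquad T\ge8\kappa.\tag{4}$$

### A.3. The Printed Rate

Up to constants, the learning rates of [1] are $\eta_l=1/(LK\sqrt T)$ and $\eta=\sqrt{sK}$. They give $\alpha^2=1/T$ and $\tau=\sqrt{sK/T}$, so (4) holds once $T\ge256\kappa^2sK$. Some lower bound on $T$ is needed, since even gradient descent can diverge when $\tau>2$. The claim of [1] is

$$\frac1T\sum_{t<T}\mathbb E\|p_t\|^2\le\mathcal O\left(\frac{L\Theta_0}{\sqrt{sKT}}+\frac\beta{1-\beta}\Big(\frac{\sigma^2}T+\Psi\Big)\right),\qquad \Psi\asymp\frac{n-s}{n-1}\,\frac{\sigma_l^2+\sigma_g^2}{\sqrt{sKT}}.\tag{5}$$

Three steps of its proof are invalid:

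1. The momentum weights are moved out of inner products and expectations as if they were deterministic scalars.
2. $\mathbb E\|\Delta_t\|^2$ is bounded by a quantity that vanishes when $s=n$.
3. $\|\sum_kg^i_{t,k}\|^2$ is replaced by $\sum_k\|g^i_{t,k}\|^2$, which drops a factor $K$.

For deterministic scalar schedules we prove (5) with $\kappa$ in place of $\beta/(1-\beta)$, a change by a factor of at most $2$ when $\beta\ge\frac12$, and with $\Psi$ replaced by

$$\Psi'=\frac1{\sqrt{sKT}}\Big(\sigma_l^2+\frac{n-s}{n-1}K\sigma_g^2\Big).$$

At these learning rates, $\Psi'=\tau V$.

### A.4. Relation to Prior Proofs

The proof in [1] expands the momentum into all past updates and estimates nested weighted sums. The closest federated analysis is that of Sun et al. [5], which extends the momentum-free results of [3, 4]. It uses an auxiliary sequence of iterates and ties the momentum schedule to the learning-rate schedule. Vidyasagar [6] obtains asymptotic convergence for slowly varying momentum by a change of variables.

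The proof below needs no expansion of the momentum, no auxiliary iterates, no bound on $\mathbb E\|\Delta_t\|^2$ and no regularity of the schedule. It applies convexity once, to the function $u\mapsto p^2-2pu+\lambda u^2$.

The two extreme values of $\lambda$ correspond to known ideas. At $\lambda=1$ the function is the gradient-tracking error used in [8, 9]. At $\lambda=0$ it gives a one-step recursion for an inner product with the momentum, a device used by Alacaoglu et al. [7] under bounded gradients. What we add is to take $\lambda$ proportional to the step size, which absorbs every $\|u_t\|^2$ term, and to take positive parts, which permits arbitrary coordinatewise coefficients.

## B. Lower Bounds

### B.1. Non-convergence of the Adaptive Rule

Rule (2) makes the weight of an update depend on the update itself, and this creates a bias. Reddi et al. [10] found the same mechanism in Adam. A small smooth objective with additive two-point noise is used against a variant of AMSGrad in [11].

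**Proposition 1.** *Let $q\in[0,1)$ and $\epsilon\in(0,1)$. There is a non-convex instance with $d=2$, $n=4$, $s=1$, $L=1$, $\sigma_l=0$, $\sigma_g^2=3$ and $f$ bounded below, together with constants $c,t_0>0$, such that FedAdamom satisfies*

$$\mathbb E\|\nabla f(x_t)\|^2\ge c\qquad\text{for all }t\ge t_0,\ K\ge1\text{ and }\eta,\eta_l>0 .$$

*Proof.* Let $a=2/(1+q^2)$. Since $(1-q)^2>0$, we have $qa<1<a(1-q+q^2)$. Choose an integer $\ell\ge2$ with $a':=a(1-q+q^2-q^\ell)>1$, and put $\theta=\min\{1-\epsilon,\frac{a'-1}{3a'+1}\}$. Then choose $\mu>0$ so small that

$$(1-\mu)^2\ge qa,\qquad(1+\mu)^2\le\frac{1+a'}2,\qquad\mu\le2^{-\ell-1}\theta .$$

Let $h(y)=-y$ for $y\le0$ and $h(y)=-\sin y$ for $y\ge0$. Writing coordinates as superscripts, take $x_0=0$ and

$$F_i(x)=\mu h(x^{(1)})+\langle z_i,x\rangle,\qquad z_1=z_2=(1,0),\quad z_{3,4}=(-1,\pm\sqrt a).$$

Then $f(x)=\mu h(x^{(1)})\ge-\mu$, and the assumptions hold.

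Let $\omega_t$ be the first coordinate of the $z_i$ sampled in round $t$. The $\omega_t$ are independent fair signs. Since $|h'|\le1$, we have $|g_t^{(1)}-\omega_t|\le\mu$, and hence $|u_t^{(1)}|\le1+\mu$. Also, $(g_t^{(2)})^2$ equals $0$ if $\omega_t=1$ and $a$ otherwise. Rule (2) is scale invariant, so we may compute $v_t$ from $g_t^2$.

If $\omega_t=1$, then

$$v_t^{(2)}\le qa(1-q^{t+1})\le(1-\mu)^2(1-q^{t+1})\le v_t^{(1)},$$

so $\beta_t^{(1)}=0$ and $u_t^{(1)}\ge1-\mu$. Thus $u_t^{(1)}\ge\omega_t-\mu$ for both signs.

For $t\ge\ell$, consider the event that $\omega_{t-1}$ is the only positive sign among $\omega_{t-\ell+1},\dots,\omega_t$. It has probability $2^{-\ell}$. On this event $v_t^{(2)}\ge a'$ and $v_t^{(1)}\le(1+a')/2$, so

$$\beta_t^{(1)}=\operatorname{clip}_{[0,1-\epsilon]}\frac{v_t^{(2)}-v_t^{(1)}}{v_t^{(2)}+v_t^{(1)}}\ge\theta .$$

On the same event $u_{t-1}^{(1)}\ge1-\mu$, and (3) gives $u_t^{(1)}\ge\omega_t-\mu+2\theta$. Therefore $\mathbb Eu_t^{(1)}\ge-\mu$ for all $t$, and $\mathbb Eu_t^{(1)}\ge-\mu+2^{1-\ell}\theta\ge3\mu$ for $t\ge\ell$.

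For $t\ge2\ell$, the sum $Z=\sum_{j<t}u_j^{(1)}$ satisfies $\mathbb EZ\ge\mu t$ and $Z\le2t$. Hence $\mathbb P(Z>0)\ge\mu/2$. When $Z>0$, we have $x_t^{(1)}<0$ and $\|\nabla f(x_t)\|=\mu$. The claim follows with $c=\mu^3/2$ and $t_0=2\ell$. □

In this example $\Theta_0\le\mu$ and $\beta\le1-\epsilon$, so (5) fails as $T\to\infty$. Multiplying all $F_i$ by a constant scales $c$ and $V$ equally. A bound for FedAdamom must therefore contain a non-vanishing term of order $V$.

### B.2. Noise Under Deterministic Schedules

**Proposition 2.** *Assume (4) and $T\ge1/\tau$. There is an instance with $\Theta_0\le0$ and a deterministic scalar schedule for which*

$$\frac1T\sum_{t<T}\mathbb E\|p_t\|^2\ge\frac{\kappa\tau V}{2304}.$$

*If $\sigma_g=0$ and the schedule may differ between coordinates, the same holds with $\kappa^2$ in place of $\kappa$.*

*Proof.* Take $d=1$, $x_0=0$ and $F_i(x)=\frac L2x^2+z_ix$, where the $z_i$ have mean $0$ and mean square $\sigma_g^2$. Add independent fair noise $\pm\sigma_l$ to each gradient. Since $x_0$ minimizes $f$, we have $\Theta_0\le0$. Let $N=\lceil\kappa\rceil\le2\kappa\le1/(8\tau)$. Set $\beta_t=0$ when $N$ divides $t$, and $\beta_t=\beta$ otherwise.

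Solving the local recursion gives $g_t=L'x_t+\nu_t$ with a constant $L'\in[0,L]$. Here $\nu_t$ is the average, over the sampled clients and local steps, of $z_i$ plus the noise, with step $k$ multiplied by $(1-L\eta_l)^{K-1-k}\ge1-\alpha\ge\frac12$. So the $\nu_t$ are independent and centered, with variance at least $V/4$. By linearity, $x_t=\sum_{j<t}H_{t,j}\nu_j$, where $H_{t,j}$ is the deterministic response to a unit impulse in round $j$.

Suppose that $N$ divides $j$ and $N\le t-j\le1/(4\tau)$. Without the feedback $L'x$, the impulse would move $x$ monotonically for $N$ rounds and then stop, at distance

$$W=\frac\tau L(1+\beta+\dots+\beta^{N-1})\ge\frac{\kappa\tau}{2L}.$$

Let $M=\max_{j<t'\le t}|H_{t',j}|$. Up to time $t$, the feedback changes each momentum value by at most $LM$, so it changes the position by at most $(t-j)\tau M\le M/4$. Hence $M\le4W/3$, and $|H_{t,j}|\ge2W/3\ge\kappa\tau/(3L)$.

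For $t\ge1/(4\tau)$ there are at least $\lfloor1/(8\tau N)\rfloor\ge1/(32\kappa\tau)$ such $j$. Thus

$$\mathbb Ep_t^2=L^2\,\mathbb Ex_t^2\ge\frac1{32\kappa\tau}\cdot\frac{\kappa^2\tau^2}9\cdot\frac V4=\frac{\kappa\tau V}{1152}.$$

This covers at least half of the rounds, which proves the first claim.

For the second, take $d=N$ and $F_i=\frac L2\|x\|^2$. In round $t$, give coordinate $t\bmod N$ the coefficient $0$ and all of the noise, as Assumption 2 permits. Give the other coordinates the coefficient $\beta$. The estimate above used only noise from rounds with coefficient $0$, so it holds in each of the $N\ge\kappa$ coordinates. □

At the learning rates of [1], the scalar lower bound is of order $\kappa\Psi'$. So the $\sigma_l^2/\sqrt{sKT}$ term survives at $s=n$, the factor $K$ on $\sigma_g^2$ is needed, and the prefactor cannot vanish at $\beta=0$. The example with $\beta=0$ is FedAdamom itself, because $v_t=\bar v_t$ when $d=1$.

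## C. Convergence Analysis

The first lemma is the usual one-round estimate for local SGD (compare [3, 4]). It does not involve momentum. All second moments below are finite, by induction on the steps, because the gradients grow at most linearly.

**Lemma 1.** *If $\alpha\le\frac12$, then $g_t=p_t+\xi_t+b_t$, where*

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E\|\xi_t\|^2\le V,\qquad\mathbb E\|b_t\|^2\le8\alpha^2\big(\mathbb E\|p_t\|^2+\sigma^2\big).$$

*Proof.* For the analysis, let all $n$ clients run their local steps. Put $\zeta^i_k=g^i_{t,k}-\nabla F_i(x^i_{t,k})$ and

$$\xi_t=\frac1s\sum_{i\in\mathcal S_t}\big(\nabla F_i(x_t)-p_t\big)+\frac1{sK}\sum_{i\in\mathcal S_t}\sum_{k<K}\zeta^i_k,\qquad b_t=\frac1{sK}\sum_{i\in\mathcal S_t}\sum_{k<K}\big(\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)\big).$$

The first part of $\xi_t$ is a centered mean of a sample without replacement, so its variance is at most $\frac{n-s}{s(n-1)}\sigma_g^2$. Given $\mathcal F_t$ and $\mathcal S_t$, the $\zeta^i_k$ are centered and orthogonal. This proves both claims about $\xi_t$.

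Let $D^2=\max_{k<K}\frac1n\sum_i\mathbb E\|x^i_{t,k}-x_t\|^2$. Jensen's inequality gives $\mathbb E\|b_t\|^2\le L^2D^2$. Split each local gradient into $\nabla F_i(x_t)$, the noise $\zeta^i_k$ and the difference $\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)$. The triangle inequality in mean square gives

$$LD\le\alpha\Big(\sqrt{\mathbb E\|p_t\|^2+\sigma_g^2}+\sigma_l/\sqrt K+LD\Big).$$

Move $\alpha LD\le LD/2$ to the left and square. □

**Lemma 2.** *Suppose that vectors satisfy $y_{-1}\le0$ and $y_t\le\beta_t(y_{t-1}+r_t)+(1-\beta_t)e_t$. Then*

$$\sum_{t<T}\mathbf 1^\top y_t\le(\kappa-1)\sum_{t<T}\|r_t\|_1+\kappa\sum_{t<T}\|e_t\|_1 .$$

*Proof.* The positive parts satisfy $\|y_t^+\|_1\le\beta\|y_{t-1}^+\|_1+\beta\|r_t\|_1+\|e_t\|_1$. Sum over $t$ and solve for $\sum_t\|y_t^+\|_1$. □

**Theorem 1.** *Under Assumptions 1–3 and (4), the iterates of (1) satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4L\Theta_0}{\tau T}+32\kappa\alpha^2\sigma^2+CV,$$

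*where*

- *(a) $C=32\kappa\tau$ if the $\beta_t$ are deterministic scalars;*
- *(b) $C=32\kappa^2\tau$ if the $\beta_t$ are deterministic vectors;*
- *(c) $C=4\kappa$ for any adaptive rule, including (2).*

*In particular, let $\eta_l=1/(LK\sqrt T)$, $\eta=\sqrt{sK}$ and $T\ge256\kappa^2sK$. Then in case (a),*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4L\Theta_0}{\sqrt{sKT}}+\frac{32}{1-\beta}\Big(\frac{\sigma_l^2}{KT}+\frac{\sigma_g^2}T+\Psi'\Big).$$

*In cases (b) and (c), the same holds with $\Psi'$ replaced by $\kappa\Psi'$ and by $V/8$, respectively.*

*Proof.* Take $\lambda=8\kappa\tau\le\frac12$ in cases (a) and (b), and $\lambda=1$ in case (c). Define the vectors

$$\varphi(p,u)=p^2-2pu+\lambda u^2,\qquad\varphi_t=\varphi(p_t,u_t),\qquad\varphi_{-1}=0 .$$

Let $G$, $U$ and $\Phi$ be the sums over $t<T$ of $\mathbb E\|p_t\|^2$, $\mathbb E\|u_t\|^2$ and $\mathbb E\,\mathbf 1^\top\varphi_t$.

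*Step 1: descent.* By smoothness and (3),

$$2\langle p_t,u_t\rangle-\tau\|u_t\|^2\le\frac{2L}\tau\big(f(x_t)-f(x_{t+1})\big).$$

Since $2\langle p_t,u_t\rangle=\|p_t\|^2+\lambda\|u_t\|^2-\mathbf 1^\top\varphi_t$, summing gives

$$G+(\lambda-\tau)U\le\frac{2L\Theta_0}\tau+\Phi.\tag{6}$$

*Step 2: convexity.* Each coordinate of $\varphi$ is convex in $u$. So (3) gives, on every sample path,

$$\varphi_t\le\beta_t(\varphi_{t-1}+r_t)+(1-\beta_t)\varphi(p_t,g_t),\qquad r_t:=\varphi(p_t,u_{t-1})-\varphi_{t-1}.\tag{7}$$

Here $r_0=p_0^2$ and $r_{t+1}=\delta_t(\delta_t+2p_t-2u_t)$, where $\delta_t=p_{t+1}-p_t$ has norm at most $\tau\|u_t\|$. By Cauchy–Schwarz,

$$\|r_{t+1}\|_1\le\tau\|u_t\|\big(2\|p_t\|+3\|u_t\|\big)\le\tau\big(\|p_t\|^2+4\|u_t\|^2\big).$$

The same bound holds for $\|p_t\|^2-\|p_{t+1}\|^2=-\langle\delta_t,\delta_t+2p_t\rangle$. Telescoping gives $\|r_0\|_1=\|p_0\|^2\le\mathbb E\|p_t\|^2+\tau(G+4U)$ for every $t<T$. Averaging this over $t$ and adding the remaining $r_t$, we get

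$$R:=\sum_{t<T}\mathbb E\|r_t\|_1\le\frac GT+2\tau(G+4U).\tag{8}$$

*Step 3: summation.* We claim that in all three cases

$$\Phi\le(\kappa-1)R+2\kappa\sum_{t<T}\mathbb E\|b_t\|^2+\tfrac12CTV.\tag{9}$$

In case (c), $\varphi(p_t,g_t)=(b_t+\xi_t)^2\le2b_t^2+2\xi_t^2$. Apply Lemma 2 to (7) on each sample path, and then take expectations.

In cases (a) and (b), $\beta_t$ is deterministic, so we may take expectations in (7) first. Since $\mathbb E[p_t\xi_t]=0$ and $\lambda g_t^2\le(p_t+b_t)^2+2\lambda\xi_t^2$,

$$\mathbb E\varphi(p_t,g_t)\le\mathbb E\big[p_t^2-2p_t(p_t+b_t)+(p_t+b_t)^2+2\lambda\xi_t^2\big]=\mathbb E\big[b_t^2+2\lambda\xi_t^2\big].$$

For (b), apply Lemma 2 with $y_t=\mathbb E\varphi_t$ and $e_t=\mathbb E[b_t^2+2\lambda\xi_t^2]$. The noise contributes at most $2\kappa\lambda TV$. For (a), sum the coordinates and apply Lemma 2 in dimension one, with $y_t=\mathbb E\,\mathbf 1^\top\varphi_t-2\lambda V$ and $e_t=\mathbb E\|b_t\|^2$. The noise contributes $2\lambda TV$. This proves (9).

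*Step 4: absorption.* Substituting (8), (9) and Lemma 1 into (6) gives

$$\Big(1-\frac\kappa T-2\kappa\tau-16\kappa\alpha^2\Big)G+\big(\lambda-\tau-8(\kappa-1)\tau\big)U\le\frac{2L\Theta_0}\tau+16\kappa\alpha^2\sigma^2T+\tfrac12CTV .$$

The coefficient of $U$ is nonnegative because $\lambda\ge8\kappa\tau$. By (4), the coefficient of $G$ is at least $\frac12$. Dividing by $T/2$ proves the general bound. The special case follows from $\alpha^2=1/T$, $\tau T=\sqrt{sKT}$ and $\tau V=\Psi'$. □
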